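# THE CONDITION NUMBER OF WEAK SHARP MINIMA ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Hadamard manifold, the distance to a closed convex set is a convex function whose modulus of weak sharp minima equals its Lipschitz constant. We ask how small the ratio $\kappa$ of the Lipschitz constant to the modulus can be for convex problems on other complete manifolds. Without curvature assumptions, we show that on every open set of feasible nonoptimal points the Cheeger constant for vector fields is at most $1+\sqrt{1+\log\kappa}$ times the Cheeger constant for functions. On manifolds with cocompact isometry group and polynomial volume growth, this leads to a Liouville theorem with a Gaussian threshold: a finite convex function of growth $O(e^{cr^2})$, where $c>0$ depends on the manifold, is a function of the Euclidean factor alone. On the universal cover of a nonflat torus, every finite convex function with a nonempty compact solution set has condition number at least $e^{cr^2}$ on balls of large radius $r$. Up to the value of $c$, this rate is attained for all nonflat two-dimensional tori that are either tori of revolution or sufficiently $C^\infty$-close to a flat torus.

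**Key words.** Weak sharp minima, Condition number, Convex functions, Cheeger constant, Periodic metrics, Liouville theorem, KAM theory

**AMS subject classifications.** Primary 49J52; Secondary 53C24, 90C31, 37J40

## 1. Introduction.

A minimization problem has *weak sharp minima* with modulus $\alpha>0$ if its cost exceeds the optimal value by at least $\alpha$ times the distance to the solution set; see Burke and Ferris [7]. Li, Mordukhovich, Wang and Yao [16] carried this notion to Riemannian manifolds, characterized its local, bounded and global versions for convex problems, and applied it to stability under perturbations of the cost. Later work treats finite termination of the proximal point method [4], nonconvex problems [14], and sharp minima in metric spaces [9].

The modulus scales with the cost, so its size is meaningful only in comparison with the Lipschitz constant $L$. We call $\kappa=L/\alpha\ge1$ the *condition number*. Two extreme situations appear in [16]. On a Hadamard manifold the value $\kappa=1$ is attained by distance functions [16, Lemma 5.2]. On a complete manifold of finite volume every finite convex function is constant, by the theorem of Yau [18] recalled in [16, Remark 3.9]. This suggests the question studied here: *how well conditioned can a convex problem with weak sharp minima be on a given manifold?*

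The closest earlier results known to us are of three kinds. Yau's theorem and its extension to conservative geodesic flows [8] exclude nonconstant convex functions altogether. Avez [2] proved that a closed manifold without focal points is flat if its fundamental group has subexponential growth, and Zimmer [19] obtained flatness for amenable groups under nonpositive curvature. Their hypotheses provide a convex problem with $\kappa=1$ centered at every point of the universal cover. (Tori are flat already when they have no conjugate points [6].) Finally, the different condition number used for smooth strongly convex functions grows at least linearly with the radius on hyperbolic balls; see, e.g., [12]. We know of no earlier lower bound for $L/\alpha$ in terms of the large-scale geometry of the manifold.

Our *first result*, Theorem 4.2, is such a bound on an arbitrary complete manifold. It compares the Cheeger constants for vector fields and for functions, and involves neither curvature nor dimension. We then turn to *periodic* manifolds, meaning those with cocompact isometry group. Under polynomial volume growth, a finite convex function either depends only on the Euclidean factor or exceeds $e^{cr^2}$ somewhere on arbitrarily large balls of radius $r$ (Theorem 5.2). In particular, a single convex function with a nonempty compact solution set and growth $e^{o(r^2)}$ on the universal cover forces a torus to be flat. For closed aspherical manifolds with amenable fundamental group, a single Lipschitz convex function with such a solution set forces flatness (Corollary 5.4). This contains the two theorems of Avez and Zimmer just quoted.

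One might expect that the cover of a nonflat torus carries no convex function with a nonempty compact solution set at all. This is false, and *the Gaussian rate is the exact threshold*. We construct convex problems with global weak sharp minima and condition number at most $e^{Cr^2}$ for all two-dimensional tori of revolution and, using KAM theory, for all nearly flat two-dimensional tori. Thus every sufficiently small nonflat periodic perturbation of the Euclidean plane changes the best condition number of problems with compact solution sets from $1$ to $e^{\Theta(r^2)}$.

Like Avez's argument, ours starts by integrating the mean curvature of level sets. The new step is to control the full derivative of the *unit* gradient at the cost of a factor of order $\sqrt{\log\kappa}$. The examples use the classical idea of convexifying a family of convex level sets by a rapidly growing function [1, 10]. There the difficulty is to reach the optimal rate with only a Cantor set of geodesic foliations.

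Section 2 fixes the terminology and recalls a smoothing theorem. Section 3 contains a Poincaré inequality for vector fields on periodic manifolds. The lower bounds are proved in Section 4 for general manifolds and in Section 5 for periodic ones. Section 6 gives the matching examples, and Section 7 discusses the scope of the results.

## 2. Some preliminaries on convex functions.

Throughout, $M$ is a smooth, complete, connected Riemannian manifold of dimension $m$, with distance $d$, open balls $\mathbf B(x,r)$, and Levi-Civita connection $\nabla$. Integrals are taken with respect to the Riemannian volume, and linear maps carry the Hilbert–Schmidt norm.

A function $f:\Omega\to\mathbb R$ on an open set is *convex* if it is convex along every geodesic segment in $\Omega$. This is a local property, and it implies local Lipschitz continuity [11]. The *subdifferential* $\partial f(x)$ consists of all $w\in T_xM$ such that

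$$f(\exp_xv)\ge f(x)+\langle w,v\rangle\tag{2.1}$$

for all sufficiently short $v$. The inequality then persists along any geodesic from $x$ on which $f$ is convex. Hence $|w|\le L$ if $f$ is $L$-Lipschitz near $x$. For $\Omega=M$ we also get

$$\frac{f(x)-f(y)}{d(x,y)}\le|w|\le\max_{\overline{\mathbf B(x,1)}}f-f(x)\qquad\text{for all }w\in\partial f(x),\ y\ne x.\tag{2.2}$$

**PROPOSITION 2.1. (Smoothing of convex functions.)** *Let $f$ be convex on $\Omega$, and let $U$ be open and relatively compact in $\Omega$.*

(i) *There are $f_j\in C^\infty(U)$ and $\varepsilon_j\downarrow0$ such that $f_j\to f$ uniformly and $\operatorname{Hess}f_j\ge-\varepsilon_j\,\mathrm{Id}$.*

(ii) *If $x_j\to x$ in $U$, then the sequence $\operatorname{grad}f_j(x_j)$ is bounded and its cluster points lie in $\partial f(x)$.*

*Proof.* Assertion (i) is the approximation theorem of Greene and Wu [11]. It gives $\rho>0$ such that, for large $j$ and $|v|\le\rho$,

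$$f_j(\exp_{x_j}v)\ge f_j(x_j)+\langle\operatorname{grad}f_j(x_j),v\rangle-\varepsilon_j|v|^2/2.$$

Taking $v$ of length $\rho$ in the direction of the gradient proves boundedness. Passing to the limit gives (2.1). □

**DEFINITION 2.2. (Condition number and Gaussian rate.)** *Let $f:M\to\mathbb R$ be convex.*

(a) *Suppose that $f$ is nonconstant and $\bar S:=\operatorname{argmin}f\neq\emptyset$. Fix $\bar x\in\bar S$. For $r$ so large that $\mathbf B(\bar x,r)\not\subset\bar S$, let $L(r)$ be the Lipschitz constant of $f$ on $\mathbf B(\bar x,r)$, and put*

$$\alpha(r):=\inf_{x\in\mathbf B(\bar x,r)\setminus\bar S}\frac{f(x)-f(\bar x)}{d_{\bar S}(x)},\qquad\kappa(r):=\frac{L(r)}{\alpha(r)}\in[1,\infty].$$

(b) *Fix $o\in M$, and let $F(r)$ be the maximum of $f$ on $\overline{\mathbf B(o,r)}$. The* GAUSSIAN RATE *of $f$ is*

$$\omega(f):=\limsup_{r\to\infty}r^{-2}\log\max\{F(r),1\}.$$

The rate $\omega(f)$ does not depend on $o$. The function $L(r)$ is nondecreasing and $\alpha(r)$ is nonincreasing. In the terminology of [16], $\bar S$ is the set of *boundedly weak sharp minima* exactly when $\kappa(r)$ is always finite. Moreover, $\kappa(r)$ is bounded exactly when $f$ is Lipschitz and $\bar S$ is the set of *global weak sharp minima*.

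A *test function* on a nonempty open set $\Omega$ is a nonzero, nonnegative Lipschitz function with compact support in $\Omega$. A *test field* is a Lipschitz vector field with compact support in $\Omega$. Define

$$h(\Omega):=\inf_\varphi\frac{\int|\operatorname{grad}\varphi|}{\int\varphi},\qquad h^\nabla(\Omega):=\inf_{Y\ne0}\frac{\int|\nabla Y|}{\int|Y|},$$

where $\varphi$ runs over test functions and $Y$ over test fields. The first number is the Cheeger constant. The second is its analog for the tangent bundle, in the spirit of the magnetic Cheeger constants of [15]. Taking $\varphi=|Y|$ shows that $h\le h^\nabla$. Equality holds if $\Omega$ carries a parallel unit vector field.

## 3. Auxiliary results on periodic manifolds.

We call $M$ *periodic* if the images of some compact set under the isometries of $M$ cover $M$. Examples are homogeneous spaces and normal covers of closed manifolds. A smooth function is *affine* if its Hessian vanishes. The following splitting is classical; see [13].

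**PROPOSITION 3.1. (The Euclidean factor.)** *There is an isometric splitting $M=M_0\times\mathbb R^k$, $k\ge0$, such that every affine function on $M_0$ is constant. If $M$ is periodic, then so is $M_0$. If $M$ has polynomial volume growth, then so does $M_0$.*

*Proof.* The gradients of affine functions form a finite-dimensional space $\mathcal A$ of parallel fields. Choose affine functions $a_1,\dots,a_k$ that vanish at a point $o$ and whose gradients form an orthonormal basis of $\mathcal A$. The gradient flows are complete, isometric, and commute. They identify $M$ with $M_0\times\mathbb R^k$, where $M_0:=\{a_1=\dots=a_k=0\}$. An affine function on $M_0$ lifts to one on $M$ with gradient orthogonal to $\mathcal A$, so it is constant.

Isometries of $M$ preserve $\mathcal A$ and therefore induce isometries of $M_0$. This proves the assertion on periodicity. The last assertion holds because $\mathbf B(o,r+1)$ contains the product of an $r$-ball of $M_0$ and a unit ball of $\mathbb R^k$. □

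The factor $M_0$ may still have parallel fields that are not gradients. We detect them by geodesic loops. For $D\ge0$ and $w\in T_xM$, put

$$q_D(w):=\max\{\langle w,v\rangle\mid v\in T_xM,\ |v|\le D,\ \exp_xv=x\}\ge0.$$

This function is upper semicontinuous on $TM$ and invariant under isometries. On each tangent space it is positively homogeneous and $D$-Lipschitz. By (2.1),

$$q_D(w)=0\quad\text{whenever }f:M\to\mathbb R\text{ is convex and }w\in\partial f(x).\tag{3.1}$$

**PROPOSITION 3.2. (Poincaré inequality for vector fields.)** *Let $M$ be periodic and have no nonconstant affine function. Then there are $C>0$ and $D\ge0$ such that*

$$\int_M|Y|\le C\int_M\big(|\nabla Y|+q_D(Y)\big)\tag{3.2}$$

*for all test fields $Y$. If $M$ has no nonzero parallel field, one can take $D=0$, and so $h^\nabla(M)>0$.*

*Proof.* Fix $o\in M$ and $\rho>0$ such that every point lies within distance $\rho$ of the orbit of $o$. Exhaust $M$ by increasing, connected, relatively compact smooth domains containing $\mathbf B(o,\rho+1)$. The spaces of parallel fields on these domains are finite-dimensional, and the restriction maps between them are injective. These maps are therefore eventually bijective. Hence there is such a domain $U$ on which every parallel field extends to a parallel field on $M$.

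Let $V\ne0$ be parallel on $M$. Its dual one-form is closed but not exact, so it has positive integral over some loop at $o$. By compactness of the set of parallel unit fields, finitely many loops suffice for all $V$. Let $D$ exceed their lengths by at least $2$, and put $D=0$ if there is no such $V$.

Given $x\in\mathbf B(o,1)$, move the base point of the appropriate loop to $x$ along a minimizing segment. A shortest loop $\gamma:[0,1]\to M$ in the resulting based homotopy class is a geodesic of length at most $D$. The constant $\langle V,\gamma'\rangle$ equals the above positive integral. Thus

$$q_D(V)>0\quad\text{on }\mathbf B(o,1).\tag{3.3}$$

We claim that (3.2) holds for all Lipschitz fields when both integrals are taken over $U$. Otherwise there are $Y_j$ with $\int_U|Y_j|=1$ and $\int_U(|\nabla Y_j|+q_D(Y_j))\to0$. By Rellich's theorem, a subsequence converges in $L^1(U)$ to a field $V\ne0$ with $\nabla V=0$ in the distributional sense. Such a field is smooth and parallel, so it extends to $M$. The Lipschitz property of $q_D$ gives $\int_Uq_D(V)=0$, contrary to (3.3).

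Finally, choose isometries $\sigma_i$ such that the points $\sigma_i(o)$ form a maximal $1$-separated subset of the orbit. The domains $\sigma_i(U)$ cover $M$. If $U\subset\mathbf B(o,R)$, the multiplicity of this cover is at most $\operatorname{vol}\mathbf B(o,2R+1)/\operatorname{vol}\mathbf B(o,1/2)$. Summing the inequalities on these domains proves (3.2). □

## 4. Condition numbers on general Riemannian manifolds.

All our lower bounds come from the next lemma.

**LEMMA 4.1. (Variation of the unit gradient.)** *Let $f$ be convex on $\Omega$, let $\varphi$ be a test function on $\Omega$, and let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing. Suppose that $0<\alpha\le L$ and*

$$\alpha\le|w|\le L\quad\text{for all }w\in\partial f(x),\quad x\in Q:=\operatorname{supp}\varphi\cap f^{-1}(\operatorname{supp}\chi).$$

*Then there are test fields $Y_j$ on $\Omega$ such that $\int|Y_j|\to\int\chi(f)\varphi$ and*

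$$\limsup_{j\to\infty}\int|\nabla Y_j|\le\Big(2+\sqrt{1+\log(L/\alpha)}\Big)\int\chi(f)\,|\operatorname{grad}\varphi|.\tag{4.1}$$

*If $\chi\equiv1$, the summand $2$ can be replaced by $1$. If $\Omega=M$, then also $\int q_D(Y_j)\to0$ for every $D\ge0$.*

*Proof.* Take $f_j$ from Proposition 2.1 on a neighborhood of $\operatorname{supp}\varphi$. The function $\psi_j:=\varphi\chi(f_j)$ is supported in the compact set $Q_j:=\operatorname{supp}\varphi\cap f_j^{-1}(\operatorname{supp}\chi)$. Every cluster point of a sequence $x_j\in Q_j$ lies in $Q$. Fix $0<\alpha'<\alpha$ and $L'>L$. By Proposition 2.1(ii),

$$\alpha'\le|\operatorname{grad}f_j|\le L'\quad\text{on }Q_j\text{ for large }j.$$

Near $Q_j$ we can therefore define

$$N:=\frac{\operatorname{grad}f_j}{|\operatorname{grad}f_j|},\qquad B:=\frac{\operatorname{Hess}f_j}{|\operatorname{grad}f_j|},\qquad u:=\log\frac{|\operatorname{grad}f_j|}{\alpha'}.$$

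Put $Y_j:=\psi_jN$, extended by zero. Then $\int|Y_j|\to\int\chi(f)\varphi$.

Let $P$ be the orthogonal projection onto $N^\perp$. Differentiation gives

$$\nabla N=PB,\qquad\langle\operatorname{grad}u,N\rangle=\langle BN,N\rangle.$$

With $\delta:=\varepsilon_j/\alpha'$, the operator $A:=B+\delta\,\mathrm{Id}$ is positive semidefinite on $Q_j$. Consider there the nonnegative functions

$$\begin{aligned}H&:=\operatorname{tr}(PAP)=\operatorname{div}N+(m-1)\delta,\\ T&:=\operatorname{tr}A=\operatorname{div}N+\langle\operatorname{grad}u,N\rangle+m\delta.\end{aligned}$$

Since $A^2\le TA$, we have $|PA|^2=\operatorname{tr}(PA^2P)\le HT$. Hence

$$|\nabla N|\le\sqrt{HT}+\delta\sqrt m.\tag{4.2}$$

We estimate $H$ and $T$ separately. Write

$$E_j:=\int\chi(f_j)|\operatorname{grad}\varphi|,\qquad J_j:=\int\varphi\,\chi'(f_j)|\operatorname{grad}f_j|\ge0.$$

For any function $\rho$ that is smooth near $Q_j$, integration by parts yields

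$$\int\psi_j\operatorname{div}(\rho N)=-\int_{Q_j}\rho\,\chi(f_j)\langle\operatorname{grad}\varphi,N\rangle-\int_{Q_j}\rho\,\varphi\,\chi'(f_j)|\operatorname{grad}f_j|.\tag{4.3}$$

The choice $\rho=1$ gives

$$\int\psi_jH+J_j\le E_j+O(\delta).\tag{4.4}$$

Next take $\rho=1+u$. On $Q_j$ we have $1\le\rho\le\ell:=1+\log(L'/\alpha')$ and

$$\operatorname{div}(\rho N)=T-m\delta+u\big(H-(m-1)\delta\big)\ge T-O(\delta).$$

The last integral in (4.3) is nonnegative, so

$$\int\psi_jT\le\ell E_j+O(\delta).\tag{4.5}$$

By (4.2), (4.4), (4.5), and the Cauchy–Schwarz inequality,

$$\int|\nabla Y_j|\le E_j+J_j+\int\psi_j|\nabla N|\le(1+\sqrt\ell)E_j+J_j+o(1).$$

Here $J_j\le E_j+o(1)$ by (4.4), and $J_j=0$ if $\chi\equiv1$. Letting $j\to\infty$ and then $\alpha'\to\alpha$, $L'\to L$ proves (4.1) and its improvement for $\chi\equiv1$.

Suppose finally that $\Omega=M$. For fixed $x$, every nonzero cluster point of $Y_j(x)$ is a positive multiple of a subgradient, by Proposition 2.1(ii). Thus $q_D(Y_j(x))\to0$ by (3.1), and dominated convergence completes the proof. □

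Consider now the problem

$$\text{minimize }f(x)\quad\text{subject to }x\in S\tag{4.6}$$

under the standing assumptions of [16]. Namely, $f:M\to(-\infty,\infty]$ is proper and convex along geodesics in $\operatorname{dom}f$, the solution set $\bar S$ is nonempty and closed, and the sets $S$, $\operatorname{dom}f$, and $S\cap\operatorname{dom}f$ are *weakly convex*. The last term means that any two points of the set are joined within it by a minimizing geodesic of $M$.

**THEOREM 4.2. (Isoperimetric bound for the condition number.)** *Let $\bar S$ be the set of global weak sharp minima for (4.6) with modulus $\alpha>0$, that is, $f\ge\min_Sf+\alpha d_{\bar S}$ on $S$. Let $\Omega\subset(S\cap\operatorname{dom}f)\setminus\bar S$ be nonempty and open in $M$, and let $f$ be $L$-Lipschitz on $\Omega$. Then*

$$h^\nabla(\Omega)\le\Big(1+\sqrt{1+\log(L/\alpha)}\Big)\,h(\Omega).\tag{4.7}$$

*Proof.* Take $x\in\Omega$, $w\in\partial f(x)$, and a point $z\in\bar S$ nearest to $x$. Applying (2.1) along a minimizing geodesic from $x$ to $z$ in $S\cap\operatorname{dom}f$ gives

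$$\alpha\,d(x,z)\le f(x)-f(z)\le|w|\,d(x,z).$$

Thus $\alpha\le|w|\le L$. For any test function $\varphi$ on $\Omega$, Lemma 4.1 with $\chi\equiv1$ yields

$$h^\nabla(\Omega)\int\varphi\le\Big(1+\sqrt{1+\log(L/\alpha)}\Big)\int|\operatorname{grad}\varphi|.$$

Dividing by $\int\varphi$ and taking the infimum proves (4.7). □

When $h(\Omega)>0$, the conclusion can be written as

$$\frac L\alpha\ge\exp\left[\Big(\frac{h^\nabla(\Omega)}{h(\Omega)}-1\Big)^2-1\right].$$

## 5. Condition numbers on periodic manifolds.

In this section $M$ is periodic, $M=M_0\times\mathbb R^k$ is the splitting from Proposition 3.1, and all cost functions are finite and minimized without constraints.

**LEMMA 5.1. (Expansion of superlevel sets.)** *Suppose that $M=M_0$. There is $C_M>0$ with the following property. Let $f:M\to\mathbb R$ be convex, let $t\in\mathbb R$, and let $\varphi$ be a test function. If all subgradients at points of $\operatorname{supp}\varphi\cap\{f\ge t\}$ have norm in $[\alpha,L]$, where $0<\alpha\le L$, then*

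$$\int_{\{f>t\}}\varphi\le C_M\sqrt{1+\log(L/\alpha)}\int_{\{f>t\}}|\operatorname{grad}\varphi|.\tag{5.1}$$

*Proof.* Apply Lemma 4.1 with $\chi$ supported in $[t,\infty)$, insert $Y_j$ into (3.2), and let $j\to\infty$. Then let $\chi$ tend pointwise to the characteristic function of $(t,\infty)$. This gives (5.1) with $C_M=3C$. □

**THEOREM 5.2. (Liouville theorem with a Gaussian threshold.)** *Let $M$ be periodic with polynomial volume growth. There is $c_M>0$ such that every convex function $f:M\to\mathbb R$ satisfies at least one of the following:*

(i) *$f$ is constant on each slice $M_0\times\{z\}$;*

(ii) *$\omega(f)\ge c_M$.*

*If $f$ attains its minimum and (ii) holds, then $\limsup_{r\to\infty}r^{-2}\log\kappa(r)\ge c_M$.*

*Proof.* Restriction to a slice preserves convexity and does not increase $\omega$. To prove the alternative we may therefore assume that $M=M_0$ and that $f$ is nonconstant. Choose $o$ and $t$ with $f(o)<t<\sup f$, and put

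$$W(r):=\operatorname{vol}\big(\{f>t\}\cap\mathbf B(o,r)\big).$$

Then $W(r)>0$ for large $r$, and $W(r)=O(r^p)$ for some $p$ depending only on $M$. Consequently

$$W(2r)\le2^{p+1}W(r)\tag{5.2}$$

for an unbounded set of radii $r$. Indeed, iterating the opposite inequality would contradict the growth bound.

Take a large such $r$, and let $\varphi:=\max\{2r-d(o,\cdot),0\}$. By (2.2), the hypothesis of Lemma 5.1 holds with

$$\alpha=\frac{t-f(o)}{2r},\qquad L=F(2r+1)-t.$$

The integral on the left of (5.1) is at least $rW(r)$, and the one on the right is at most $W(2r)$. Using (5.2), we obtain

$$r^2\le4^{p+1}C_M^2\left(1+\log\frac{2r\,(F(2r+1)-t)}{t-f(o)}\right).$$

Dividing by $r^2$ and letting $r\to\infty$ gives $\omega(f)\ge4^{-p-2}C_M^{-2}$.

For the last assertion, return to the original manifold and take $o=\bar x$. We may assume that $\alpha(r)>0$ for all $r$. For a fixed large $r_1$ and all $r\ge r_1$,

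$$F(r)-f(\bar x)\le rL(r)\le r\,\alpha(r_1)\,\kappa(r).$$

Hence $\limsup r^{-2}\log\kappa(r)\ge\omega(f)$. □

For compact solution sets we get a bound at every large radius, with no assumption on volume growth. We say that $M$ is *doubling* if the ratio $\operatorname{vol}\mathbf B(x,2r)/\operatorname{vol}\mathbf B(x,r)$ is bounded over $x\in M$ and $r\ge1$.

**THEOREM 5.3. (Condition numbers of problems with compact solution sets.)** *Let $M$ be periodic with $M_0$ noncompact. There is $b>0$ with the following property. For every convex $f:M\to\mathbb R$ with a nonempty compact solution set there is $a>0$ such that*

$$L(3r)\ge a\exp\big(b\,h(\mathbf B(\bar x,r))^{-2}\big)\quad\text{for all large }r.\tag{5.3}$$

*In particular:*

(i) *If $h(M)=0$, then $f$ is not globally Lipschitz and $\kappa(r)\to\infty$.*

(ii) *If $M$ is doubling, then $\kappa(r)\ge e^{cr^2}$ for all large $r$, where $c>0$ depends only on $M$.*

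*Proof.* Write $\bar x=(\bar y,\bar z)$ and $f_0:=f(\cdot,\bar z)-f(\bar x)$, and denote balls in $M_0$ by $\mathbf B_0$. The zero set of $f_0\ge0$ lies in some $\mathbf B_0(\bar y,r_0)$. By compactness of the sphere of radius $r_0$ and convexity along geodesics from $\bar y$, there is $a_0>0$ such that $f_0\ge a_0\,d(\bar y,\cdot)$ outside this ball. By (2.2), all subgradients of $f_0$ there have norm at least $a_0$.

Since $M_0$ is periodic and noncompact, for each large $r$ it has an isometry $\sigma$ with

$$\sigma\big(\mathbf B_0(\bar y,r)\big)\subset\mathbf B_0(\bar y,3r)\setminus\mathbf B_0(\bar y,r_0).$$

Let $\varphi$ be a test function on $\mathbf B(\bar x,r)$, and put $\varphi_0(y):=\int_{\mathbb R^k}\varphi(y,z)\,dz$. This is a test function on $\mathbf B_0(\bar y,r)$ with $\int\varphi_0=\int\varphi$ and $\int|\operatorname{grad}\varphi_0|\le\int|\operatorname{grad}\varphi|$. Apply Lemma 5.1 on $M_0$ to $f_0$, $t=0$, and $\varphi_0\circ\sigma^{-1}$. Taking the infimum over $\varphi$ gives

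$$1\le C_{M_0}\sqrt{1+\log\big(L(3r)/a_0\big)}\;h(\mathbf B(\bar x,r)).$$

This is (5.3) with $a=a_0/e$ and $b=C_{M_0}^{-2}$.

Assertion (i) follows because $h(\mathbf B(\bar x,r))\downarrow h(M)$ and $\alpha(r)$ is nonincreasing. In case (ii), the test function $\max\{2r/3-d(\bar x,\cdot),0\}$ gives $h(\mathbf B(\bar x,r))\le C/r$ for $r\ge3$, with $C$ depending only on $M$. Now (5.3) and the monotonicity of $\alpha(r)$ give the claim. □

**COROLLARY 5.4. (Flatness from a single convex problem.)** *Let $M$ be the universal cover of a closed aspherical Riemannian manifold $X$, and let $f:M\to\mathbb R$ be convex with a nonempty compact solution set. Then $X$ is flat in each of the following cases:*

(i) *$\pi_1(X)$ is amenable and $f$ is globally Lipschitz;*

(ii) *$\pi_1(X)$ is virtually nilpotent (e.g., $X$ is a torus), and either $\omega(f)=0$ or $\liminf_{r\to\infty}r^{-2}\log\kappa(r)=0$.*

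*Proof.* Amenability gives $h(M)=0$ [5]. In case (ii), volumes of large balls are comparable to a power of the radius [3], so $M$ is doubling and has polynomial growth. Theorems 5.2 and 5.3 then show that $M_0$ is compact in all cases. Since $M_0$ is a contractible closed manifold, it is a point. □

## 6. Examples attaining the Gaussian rate.

In this section $M$ is $\mathbb R^2$ with a smooth $\mathbb Z^2$-periodic metric, and $|K|$ denotes the Lebesgue measure of a set $K\subset\mathbb R$.

**DEFINITION 6.1. (Twisting families of geodesic foliations.)** *A* TWISTING FAMILY *consists of a compact interval $I$, a compact set $K\subset I$ with $|K|>0$, and functions*

$$\phi_\theta(x)=x_2-\theta x_1+w(x,\theta),\qquad\theta\in I,$$

*where $w\in C^2(\mathbb R^2\times I)$ is $\mathbb Z^2$-periodic in $x$, such that:*

(a) *$d\phi_\theta$ and $d(\partial_\theta\phi_\theta)$ are linearly independent at every point, for all $\theta\in I$;*

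(b) *the level curves of $\phi_\theta$ are geodesics for all $\theta\in K$.*

We record three estimates for such a family. By periodicity and (a), $\operatorname{Hess}\phi_\theta$ is bounded and $|d\phi_\theta|$ is bounded away from zero. For $\theta\in K$, condition (b) gives $\operatorname{Hess}\phi_\theta(e,e)=0$ whenever $d\phi_\theta(e)=0$. Splitting a vector into tangential and normal parts, we find $C_0$ such that

$$|\operatorname{Hess}\phi_\theta(v,v)|\le C_0|d\phi_\theta(v)|\qquad(\theta\in K,\ |v|=1).\tag{6.1}$$

Replace $I$ by a short subinterval that still meets $K$ in positive measure. By (a), the forms $d\phi_\theta$ and $(d\phi_{\theta'}-d\phi_\theta)/(\theta'-\theta)$ are then uniformly independent. Hence there is $c_0>0$ such that

$$d\phi_\theta(v)^2+d\phi_{\theta'}(v)^2\ge c_0(\theta'-\theta)^2\qquad(\theta,\theta'\in I,\ |v|=1).\tag{6.2}$$

Finally, let $J\subset I$ be an interval, let $\theta_*\in J$, and put $s:=\partial_\theta\phi_\theta|_{\theta=\theta_*}$. Let $\mathbb D_R$ be the open Euclidean disc of radius $R\ge1$ about $0$. There is $C_1$, depending only on $w$, such that

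$$\Big|\frac{\phi_{\theta'}-\phi_\theta}{\theta'-\theta}-s\Big|\le C_1|J|\quad\text{for distinct }\theta,\theta'\in J,\qquad|s|\le C_1R\ \text{ on }\mathbb D_R.\tag{6.3}$$

Let $K_*$ be the set of points all of whose neighborhoods meet $K$ in positive measure. This set is infinite.

**LEMMA 6.2. (Convexification at one scale.)** *Let $\theta_*\in K_*$ and $\eta>0$. For all sufficiently large $\Lambda$ and all $R\ge1$, there is a function $\Psi$ on $\mathbb D_R$ such that $e^{\Lambda R\Psi}$ is convex and $|\Psi-\phi_{\theta_*}|\le\eta R$. The same holds with $-\phi_{\theta_*}$ in place of $\phi_{\theta_*}$.*

*Proof.* We use only (6.1)–(6.3), which hold for the family $-\phi_\theta$ as well. So it suffices to prove the first assertion.

Fix $\beta\ge1$ with $c_0\beta^2>2e^6C_0^2$, and put $\varepsilon:=1/\beta$. Choose an interval $J$ that is a neighborhood of $\theta_*$ in $I$ and satisfies

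$$C_1|J|\le\varepsilon,\qquad(4C_1+5)|J|\le\eta.$$

Set $\mu:=|K\cap J|>0$, $\lambda:=\Lambda R$, $\delta:=\beta/\lambda$, and $n:=\lceil C_1\beta R\rceil$.

By continuity of translations in $L^1$, the set $\{\theta\mid\theta,\theta+\delta\in K\cap J\}$ has measure at least $\mu/2$ when $\Lambda$ is large, uniformly in $R\ge1$. A maximal $\delta$-separated subset of it has at least $\mu/(4\delta)=\mu\Lambda R/(4\beta)$ points. For large $\Lambda$ this exceeds $2n+1$. We can thus choose $\theta_{-n}<\dots<\theta_n$ with

$$\theta_j,\ \theta_j+\delta\in K\cap J,\qquad\Delta_j:=\theta_{j+1}-\theta_j\ge\delta.$$

Put $s_j:=j\varepsilon$, and define constants $b_j$ by $b_0=0$ and $b_{j+1}-b_j=\Delta_js_j$. Let

$$z_j:=\frac{\phi_{\theta_j+\delta}-\phi_{\theta_j}}{\delta},\qquad u_j:=\phi_{\theta_j}-b_j,\qquad\tilde u_j:=u_j+\delta(z_j-s_j).$$

Then $\tilde u_j$ differs from $\phi_{\theta_j+\delta}$ by a constant, and $|z_j-s|\le\varepsilon$. Define

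$$G_j:=e^{\lambda u_j}+e^{\lambda\tilde u_j},\qquad\psi_j:=\lambda^{-1}\log G_j,\qquad\Psi:=\max_{|j|\le n}\psi_j.$$

We first locate the points where a given index attains the maximum. We have $\psi_j=u_j+p(\delta(z_j-s_j))$, where $p(t):=\lambda^{-1}\log(1+e^{\lambda t})$ is $1$-Lipschitz. Hence (6.3) gives

$$|\psi_{j+1}-\psi_j-\Delta_j(s-s_j)|\le\varepsilon\Delta_j+3\varepsilon\delta\le4\varepsilon\Delta_j.$$

Suppose that $\Psi(x)=\psi_j(x)$ at a point $x\in\mathbb D_R$. Comparison with $\psi_{j+1}$ and $\psi_{j-1}$ gives $-5\varepsilon\le s(x)-s_j\le4\varepsilon$. For $j=\pm n$, the missing comparison is replaced by $|s(x)|\le C_1R\le n\varepsilon$. Therefore

$$\lambda|\tilde u_j(x)-u_j(x)|=\beta|z_j(x)-s_j|\le6.\tag{6.4}$$

Next we show that $\operatorname{Hess}G_j$ is positive definite at such a point. For $u\in\{u_j,\tilde u_j\}$ and $|v|=1$, estimate (6.1) yields

$$\operatorname{Hess}(e^{\lambda u})(v,v)\ge e^{\lambda u}\big(\lambda^2du(v)^2-C_0\lambda|du(v)|\big)\ge\tfrac12e^{\lambda u}\big(\lambda^2du(v)^2-C_0^2\big).$$

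Adding the two inequalities and using (6.2) and (6.4), we get at $x$

$$\operatorname{Hess}G_j(v,v)\ge\tfrac12e^{\lambda\min\{u_j,\tilde u_j\}}\big(c_0\beta^2-2e^6C_0^2\big)>0.$$

Near $x$, the function $e^{\lambda\Psi}$ is the maximum of those $G_j$ that attain the maximum at $x$. Each of them is convex near $x$. Thus $e^{\lambda\Psi}$ is convex on $\mathbb D_R$.

It remains to estimate $\Psi$ on $\mathbb D_R$. Both $|\phi_{\theta_j}-\phi_{\theta_*}|$ and $|b_j|$ are at most $|J|(C_1R+1)$. Since $1/\lambda\le\delta\le|J|$, we also have

$$0\le p(\delta(z_j-s_j))\le|J|(2C_1R+3).$$

Hence $|\Psi-\phi_{\theta_*}|\le(4C_1+5)|J|R\le\eta R$. □

**THEOREM 6.3. (Weak sharp minima with Gaussian condition number.)** *Suppose that a periodic metric on $\mathbb R^2$ has a twisting family. Then there is a finite convex function $f$ with a nonempty compact set of global weak sharp minima such that $\omega(f)<\infty$ and $\kappa(r)\le e^{Cr^2}$ for some $C$ and all large $r$.*

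*Proof.* Choose distinct $\theta',\theta''\in K_*$, and consider the norm

$$\nu(x):=\max\{|x_2-\theta'x_1|,\ |x_2-\theta''x_1|\}.$$

Fix $A\ge1$ with $\{\nu<1\}\subset\mathbb D_A$. Apply Lemma 6.2 on $\mathbb D_{AR}$, with $\eta=1/(80A)$, to each of the four functions $\pm\phi_{\theta'}$, $\pm\phi_{\theta''}$. Let $\Psi_R$ be the maximum of the four results. Since $w$ is bounded, there are $\Lambda>0$ and $R_0\ge1$ such that, for all $R\ge R_0$,

$$e^{\Lambda R\Psi_R}\text{ is convex and }|\Psi_R-\nu|\le R/40\quad\text{on }\{\nu<R\}.$$

For $i\ge0$, put $R_i:=2^iR_0$ and $E_i:=R_i(\Psi_{R_i}-R_i/4)$ on $\{\nu<R_i\}$. Then

$$|E_i-R_i\nu+R_i^2/4|\le R_i^2/40.\tag{6.5}$$

Define

$$G(x):=\sup\{e^{\Lambda E_i(x)}\mid i\ge0,\ \nu(x)<R_i\}.$$

By (6.5), $E_i\to-\infty$ locally uniformly, and

$$E_{i+1}-E_i\ge R_i\big(\nu-\tfrac78R_i\big)\quad\text{on }\{\nu<R_i\}.$$

So the $i$th term is dominated by the next one near the boundary of its domain. It follows that near every point $G$ is the maximum of finitely many convex functions defined near that point. Hence $G$ is convex.

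Estimate (6.5) gives $E_i\le R_i\nu-\frac9{40}R_i^2\le2\nu^2$ for all $i$. It also gives $E_i\ge\frac9{40}R_i^2\ge\nu^2/5$ where $R_i/2\le\nu<R_i$. Therefore

$$G\le e^{2\Lambda\nu^2}\ \text{ on }\mathbb R^2,\qquad G\ge e^{\Lambda\nu^2/5}\ \text{ on }\{\nu\ge R_0/2\}.\tag{6.6}$$

Let $f:=\max\{G-2,0\}$. We have $G(0)\le1$, and the solution set $\bar S=\{G\le2\}$ is compact, say $\bar S\subset\mathbf B(0,\rho)$. For $x\notin\bar S$, a minimizing geodesic from $0$ to $x$ contains a point $z$ with $G(z)=2$. By convexity,

$$\frac{G(x)-2}{d(z,x)}\ge\frac{2-G(0)}{d(0,z)}\ge\frac1\rho.$$

Thus $f\ge d_{\bar S}/\rho$ everywhere.

Finally, take $o=\bar x=0$. A minimizing geodesic between points of $\mathbf B(0,r)$, extended by unit length at both ends, stays in $\mathbf B(0,2r+1)$. Since $f\ge0$ is convex along it, $L(r)\le F(2r+1)$. The norm $\nu$ is comparable to $d(0,\cdot)$, so (6.6) gives the stated bounds. □

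We now exhibit two classes of metrics with twisting families.

**EXAMPLE 6.4. (Tori of revolution.)** Consider the metric $dx_1^2+a(x_1)^2dx_2^2$, where $a$ is smooth, positive, and $1$-periodic. It is nonflat unless $a$ is constant. The unit-speed geodesics with Clairaut constant $a^2\dot x_2=c$, $|c|<\min a$, and $\dot x_1>0$ are the graphs with slope

$$\sigma(x_1,c)=\frac{c}{a\sqrt{a^2-c^2}},\qquad\text{where }\ \partial_c\sigma=\frac{a}{(a^2-c^2)^{3/2}}>0.$$

Hence $c\mapsto\theta:=\int_0^1\sigma(t,c)\,dt$ has a smooth inverse $c(\theta)$ on a compact interval $I$ around $0$. Put

$$\phi_\theta(x):=x_2-\int_0^{x_1}\sigma(t,c(\theta))\,dt,\qquad K:=I.$$

Then $d\phi_\theta=dx_2-\sigma\,dx_1$, while $d(\partial_\theta\phi_\theta)$ is a nowhere vanishing multiple of $dx_1$. This is a twisting family.

**EXAMPLE 6.5. (Nearly flat tori.)** Let $g_0$ be a constant metric on $\mathbb R^2$. For a small fixed $\gamma>0$, the compact set

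$$K:=\{\theta\in[0,1]\mid|k_1+k_2\theta|\ge\gamma|k|^{-2}\text{ for all }k\in\mathbb Z^2\setminus\{0\}\}$$

has positive measure. We apply Pöschel's KAM theorem [17, Theorem A], which includes differentiable dependence on the frequency, to the nondegenerate Hamiltonian $\frac12|p|_{g_0}^2$. Restricting to the frequencies $(1,\theta)$ and projecting to the base gives the following statement.

*For every smooth periodic metric $g$ sufficiently $C^\infty$-close to $g_0$, there is a map $X_\theta(\xi)=\xi+V(\xi,\theta)$ such that the curves $t\mapsto X_\theta(\xi+t(1,\theta))$ are geodesics of $g$ for all $\xi\in\mathbb R^2$ and $\theta\in K$. Here $V$ is periodic in $\xi$, and its norm in $C^2(\mathbb R^2\times[0,1])$ tends to zero as $g\to g_0$.*

For $g$ close to $g_0$, each $X_\theta$ has an inverse $(\xi_1(\cdot,\theta),\xi_2(\cdot,\theta))$. It differs from the identity by a periodic map that is $C^2$-small in $(x,\theta)$. Put $\phi_\theta:=\xi_2-\theta\xi_1$. Its level curves are geodesics when $\theta\in K$. The forms $d\phi_\theta$ and $d(\partial_\theta\phi_\theta)$ are uniformly close to $dx_2-\theta\,dx_1$ and $-dx_1$, respectively. We again obtain a twisting family.

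**COROLLARY 6.6. (Optimality of the lower bounds.)** *Let $M$ be a nonflat plane from Example 6.4 or 6.5.*

(i) *There are $0<c<C$ such that every finite convex function with a nonempty compact solution set has $\kappa(r)\ge e^{cr^2}$ for large $r$, while some such function has global weak sharp minima and $\kappa(r)\le e^{Cr^2}$ for large $r$.*

(ii) *The square root in (4.7) cannot be replaced by any function of $L/\alpha$ that is $o\big(\sqrt{\log(L/\alpha)}\big)$ at infinity.*

*Proof.* A surface with a nonzero parallel field is flat. Hence $M=M_0$, and $h^\nabla(M)>0$ by Proposition 3.2. Assertion (i) follows from Theorems 5.3(ii) and 6.3.

For (ii), take $f$ from Theorem 6.3, with global modulus $\alpha$. For large $r$, let $\Omega_r$ be a ball of radius $r$ contained in $\mathbf B(0,3r)\setminus\bar S$. For a suitable $C'$, we have $h(\Omega_r)\le C'/r$, and $L:=\alpha e^{C'r^2}$ is a Lipschitz bound for $f$ on $\Omega_r$. Since $h^\nabla(\Omega_r)\ge h^\nabla(M)$, the ratio $h^\nabla(\Omega_r)/h(\Omega_r)$ is at least a fixed positive multiple of $\sqrt{\log(L/\alpha)}$. □

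The functions $f(x)+|z|$ on $M\times\mathbb R^{m-2}$ show that the exponent $2$ in Corollary 5.4(ii) is optimal in every dimension $m\ge2$.

## 7. Concluding remarks.

The characterizations in [16] decide whether a given convex problem has weak sharp minima with a given modulus. The results above show that the manifold itself limits the modulus that a problem with a given Lipschitz constant can have. On periodic manifolds of polynomial growth the limitation is a gap: a finite convex cost either comes from a Euclidean factor or has positive Gaussian rate.

Theorem 4.2 allows constraints and extended-valued costs, and its constants are explicit. The results of Section 5 concern finite unconstrained costs. Their constants come from the compactness argument in Proposition 3.2 and are not explicit. We have not determined which periodic planes attain the Gaussian rate. In particular, we do not know whether a positive-measure set of directions with geodesic foliations, which our construction uses, is necessary.

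## REFERENCES

[1] S. Alexander and R. L. Bishop, *Convex-supporting domains on spheres*, Illinois J. Math., 18 (1974), no. 1.

[2] A. Avez, *Variétés riemanniennes sans points focaux*, C. R. Acad. Sci. Paris Sér. A-B, 270 (1970), pp. A188–A191.

[3] H. Bass, *The degree of polynomial growth of finitely generated nilpotent groups*, Proc. London Math. Soc., 25 (1972), pp. 603–614.

[4] G. C. Bento and J. X. da Cruz Neto, *Weak sharp minima and finite termination of the proximal point method for convex functions on Hadamard manifolds*, arXiv:1205.4763, 2012.

[5] R. Brooks, *The fundamental group and the spectrum of the Laplacian*, Comment. Math. Helv., 56 (1981), pp. 581–598.

[6] D. Burago and S. Ivanov, *Riemannian tori without conjugate points are flat*, Geom. Funct. Anal., 4 (1994), pp. 259–269.

[7] J. V. Burke and M. C. Ferris, *Weak sharp minima in mathematical programming*, SIAM J. Control Optim., 31 (1993), pp. 1340–1359.

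[8] J. X. Cruz Neto, Í. Melo and P. Sousa, *Convexity and some geometric properties*, J. Optim. Theory Appl., 173 (2017), pp. 459–470.

[9] A. Domínguez Corella, *On the geometry of sharp minima*, arXiv:2605.24766, 2026.

[10] W. Fenchel, *Convex Cones, Sets, and Functions*, lecture notes, Princeton University, 1953.

[11] R. E. Greene and H. Wu, *On the subharmonicity and plurisubharmonicity of geodesically convex functions*, Indiana Univ. Math. J., 22 (1973), pp. 641–653.

[12] L. Hamilton and A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, Advances in Neural Information Processing Systems, 34 (2021).

[13] N. Innami, *Splitting theorems of Riemannian manifolds*, Compositio Math., 47 (1982), pp. 237–247.

[14] M. M. Karkhaneei and N. Mahdavi-Amiri, *Nonconvex weak sharp minima on Riemannian manifolds*, J. Optim. Theory Appl., 183 (2019), pp. 85–104.

[15] C. Lange, S. Liu, N. Peyerimhoff and O. Post, *Frustration index and Cheeger inequalities for discrete and continuous magnetic Laplacians*, Calc. Var. Partial Differential Equations, 54 (2015), pp. 4165–4196.

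[16] C. Li, B. S. Mordukhovich, J. Wang and J.-C. Yao, *Weak sharp minima on Riemannian manifolds*, SIAM J. Optim., 21 (2011), pp. 1523–1560.

[17] J. Pöschel, *Integrability of Hamiltonian systems on Cantor sets*, Comm. Pure Appl. Math., 35 (1982), pp. 653–696.

[18] S. T. Yau, *Non-existence of continuous convex functions on certain Riemannian manifolds*, Math. Ann., 207 (1974), pp. 269–270.

[19] R. J. Zimmer, *Curvature of leaves in amenable foliations*, Amer. J. Math., 105 (1983), pp. 1011–1022.
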